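# The Number of Forward Solves in Bayesian Inverse Problems with Large Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study posterior expectations conditioned on $M$ measurements with Gaussian noise. The prior is uniform, and the forward map is a black box that is $(\mathbf b,p,\varepsilon)$-analytic in countably many parameters, with $b_j$ of order $j^{-1/p}$ and $0<p<1$. Only forward solves are counted as cost. In the worst case over this class and over the true parameter, $M^{2p/(2-p)^2+o(1)}$ solves are necessary and sufficient for a randomized algorithm to reach a fixed small error. Error $O(M^{-1/2})$ is attainable with $o(M)$ solves if $p<3-\sqrt5$, whereas for $p>3-\sqrt5$ the worst-case error with $O(M)$ solves does not tend to zero. We also determine the exponents for a parameter drawn from the prior, for misspecified data, for deterministic data-independent sampling points and for inexact solvers with analytic errors.

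## 1 Introduction

Gantner, Schillings and Schwab [7] asked how to use a large number $M$ of measurements in the Bayesian inversion of a parametric operator equation when forward solves are expensive. Their binned multilevel Monte Carlo method has error of order $W^{-1/2}$ for $W$ solves. It averages posterior expectations that are each conditioned on one measurement. The averaged posterior does not concentrate as $M\to\infty$, and it differs from the posterior that Bayes' theorem assigns to the whole data set. Here we determine the cost of the latter.

At fixed $M$, sparse and quasi-Monte Carlo quadratures achieve the dimension-independent rates $1/p-1$ [15], $1/p$ [6] and essentially $2/p-1$ [19]. The available bounds on their constants grow exponentially with $M$; see [16]. Rescaling around the posterior mode removes this growth for finitely many parameters and a nondegenerate mode [16, 17]. One may instead approximate the forward map, at rate $1/p-1$ uniformly [5] or at the optimal rate $1/p-1/2$ in the mean square over the prior [1]. Such surrogates can give poor posteriors when the data are informative [12]. Posterior errors due to random surrogates are bounded for fixed data in [11], and conditions under which a surrogate preserves the statistical contraction rate are given in [18]. These works do not determine how many solves are needed as $M$ grows.

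We prove upper and lower bounds with matching exponents, in the worst case over the analytic class and with all operations other than forward solves free. No identifiability, unimodality or nondegeneracy is assumed. The upper bound uses a multilevel Monte Carlo surrogate in which the *parameters* are binned. It attains every rate below $1/p-1/2$ at each individual parameter value, so the location of the posterior need not be known. The lower bound hides a rank-one spike in a random polynomial. For a fixed true parameter it needs only one sensor, read $M$ times.

## 2 Bayesian Inversion with Many Measurements

Let $U=[-1,1]^{\mathbb N}$ carry the uniform product measure $\mu_0$. Fix $0<p<1$ and $B>0$, and put
$$s=1/p,\qquad b_j=Bj^{-s},\qquad c_B=B/(1+B).$$
We write $|\cdot|$ for Euclidean norms and $\mathcal E_\rho$ for the open Bernstein ellipse with foci $\pm1$ and semi-axis sum $\rho$. For continuous $f:U\to\mathbb R^m$, the bound $\|f\|_{\mathcal H}\le A$ means the following. Whenever $\rho_1,\dots,\rho_n>1$ satisfy $\sum_{j\le n}(\rho_j-1)b_j\le1$, the section $f(y_1,\dots,y_n,0,\dots)$ extends holomorphically to $\prod_j\mathcal E_{\rho_j}$, and $|f|\le A$ there.

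A *problem* consists of real functions $g_1,\dots,g_M$ and a quantity of interest $\phi$, all of norm at most one. Put $\mathcal G=(g_1,\dots,g_M)$. The posterior given $\delta\in\mathbb R^M$ is
$$\mu^\delta(dy)\propto\exp\big(-\tfrac12|\delta-\mathcal G(y)|^2\big)\,\mu_0(dy),$$
and we want to compute $\mu^\delta(\phi)=\int\phi\,d\mu^\delta$.

In [7], $g_i=\mathcal O_i\circ q$, where $q(y)$ solves an operator equation $A(u(y);q)=F(u(y))$. Suppose that $q$ is continuous and $(\mathbf b,p,\varepsilon)$-analytic, with nonincreasing $\mathbf b\in\ell^p$ and a bound uniform in $\rho$. Since $b_j\le\|\mathbf b\|_{\ell^p}j^{-s}$, uniformly bounded linear functionals of $q$ have bounded $\mathcal H$-norm for a suitable $B$. A different norm bound or a fixed noise covariance changes only the constants in our upper bounds.

**Data.** Let $\delta=\mathbf m+\eta$ with independent noise $\eta\sim\mathcal N(0,I_M)$. We distinguish three regimes, each with an exponent $\vartheta$.

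| Regime | Mean of the data | $\vartheta$ | $\alpha:=\dfrac{2p\vartheta}{2-p}$ |
|---|---|---|---|
| (a) | $\mathbf m=\mathcal G(y^\dagger)$ with $y^\dagger\sim\mu_0$ | $1/2$ | $p/(2-p)$ |
| (b) | $\mathbf m=\mathcal G(y^\dagger)$ with fixed $y^\dagger\in U$ | $1/(2-p)$ | $2p/(2-p)^2$ |
| (c) | fixed $\mathbf m\in[-1,1]^M$ | $1$ | $2p/(2-p)$ |

Regime (b) is the data model of [7]. Regime (c) allows misspecification.

**Algorithms.** A *forward solve* at $y\in U$ returns $(\mathcal G(y),\phi(y))$. An algorithm knows $p$, $B$, $M$, the regime and $\delta$. It makes at most $N$ solves, possibly adaptively and at random, and returns a number. Let $\mathrm{err}(M,N)$ be the infimum over algorithms of the root mean square error for $\mu^\delta(\phi)$, maximized over problems and over $y^\dagger$ in (b) or $\mathbf m$ in (c). The mean is over the data and the algorithm's randomness. Constants $c,C>0$ never depend on $M$, $N$ or the problem.

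**Theorem 1 (Optimal Number of Solves).** *The following statements hold in each regime.*

*(i) For every $0<r<1/p-1/2$ there is a constant $C$ such that*
$$\mathrm{err}(M,N)\le C\,M^{\vartheta}N^{-r-1/2}\qquad\text{whenever }N^r\ge M^\vartheta.$$

*(ii) For every $\alpha'<\alpha$ and all sufficiently large $M$,*
$$\mathrm{err}(M,N)\ge c_B/5\qquad\text{whenever }N\le M^{\alpha'}.$$
*This remains true if each solve also returns all partial derivatives up to a fixed order. In (b) and (c) it holds for problems with $g_1=\dots=g_M$, and in (b) with $y^\dagger=(\frac12,\frac12,\dots)$.*

Since $\alpha=\vartheta/(1/p-1/2)$, the transition is abrupt. Below the exponent $\alpha$ the error stays bounded away from zero, and above it the error is already $O(N^{-1/2})$.

**Corollary 1.** *Consider regime (b). If $p<3-\sqrt5$, then $o(M)$ solves suffice for error $O(M^{-1/2})$. If $p>3-\sqrt5$ and $N=O(M)$, then $\mathrm{err}(M,N)\ge c_B/5$ for large $M$.*

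*Proof.* The exponent $\alpha$ increases with $p$ and equals one at $3-\sqrt5$. If $\alpha<1$, apply (i) with $\vartheta<r<1/p-1/2$ and $N=\lceil M^{(2\vartheta+1)/(2r+1)}\rceil$. If $\alpha>1$, apply (ii). ∎

We say that a class of algorithms has *cost exponent* $\bar\alpha$ if its minimal error with budget $M^{\alpha'}$ tends to zero for every $\alpha'>\bar\alpha$ and is eventually at least $c_B/5$ for every $\alpha'<\bar\alpha$.

**Theorem 2 (Deterministic Points and Inexact Solves).**

*(i) In regimes (b) and (c), algorithms that choose their points deterministically and without using $\delta$ have cost exponent $p\vartheta/(1-p)$. The points may depend on earlier solves.*

*(ii) In regime (b), suppose that only approximate solvers are available. Solver $\ell\ge0$ costs $2^{\gamma\ell}$ per call, where $\gamma>0$, and evaluates functions within $2^{-\ell}$ of $g_1,\dots,g_M,\phi$ in $\|\cdot\|_{\mathcal H}$. In the worst case over such solvers, randomized algorithms have cost exponent $\max\{\alpha,\gamma\vartheta\}$.*

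For the decay $b_j\sim j^{-3}$ used in [7], the exponent in regime (b) is $6/25$ for randomized algorithms and $3/10$ for deterministic data-independent points.

## 3 Binned Multilevel Approximation of the Forward Map

For a random vector $V$, let $\|V\|_\psi=\inf\{\beta>0:\mathbb E e^{|V|/\beta}\le2\}$ be the sub-exponential norm.

**Theorem 3 (Pointwise Error).** *Let $0<r<s-1/2$. For every $N$ there is a randomized method $S_N$ that uses at most $N$ function values, at points independent of $f$, and returns a continuous function with*
$$\sup_{y\in U}\|f(y)-S_Nf(y)\|_\psi\le CN^{-r}$$
*for all $f:U\to\mathbb R^m$ with $\|f\|_{\mathcal H}\le1$. The constant is independent of $m$. If $r<s-1$, the method can be taken deterministic.*

The deterministic rate is known [5]. The randomized rate is essentially the mean square rate of [1], but no measure on $U$ enters the statement. As in Heinrich's method [9], Monte Carlo corrections are computed level by level.

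**Bins and Levels.** Fix $0<a<s-1$ and an integer $i_0\ge\max\{2,16/a\}$ such that
$$80eB\sum_{i\ge i_0}2^{-i(s-1-a)}\le\tfrac12.\tag{1}$$
Write $y=(x,z)$, where $x$ comprises the first $J=2^{i_0}-1$ coordinates. We keep $x$ fixed until the end of the section. The remaining indices are divided into the bins $I_i=\{2^i,\dots,2^{i+1}-1\}$, $i\ge i_0$.

The ellipse $\mathcal E_\rho$ contains the disc of radius $(\rho-1)/2$ about zero. Hence the finite sections of $f(x,\cdot)$ are holomorphic and bounded by one on polydiscs whose radii satisfy $2\sum b_jr_j<1$. By (1), the radii $r_j=1$ qualify. Cauchy's estimate with $r_j\to\nu_j/(2|\nu|b_j)$ bounds the Taylor coefficients:
$$|t_\nu|\le\frac{|\nu|^{|\nu|}}{\nu^\nu}(2b)^\nu\le\frac{|\nu|!}{\nu!}(2eb)^\nu.\tag{2}$$
Here $|\nu|$ is the sum of the entries of a multi-index. These bounds are summable, so continuity gives $f(x,z)=\sum_\nu t_\nu z^\nu$ on the whole cube.

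For a finitely supported multi-index $\mathbf k=(k_i)_{i\ge i_0}$, let $V_{\mathbf k}$ be the span of the monomials of degree exactly $k_i$ in the variables of $I_i$, for every $i$. Let $f_{\mathbf k}$ be the corresponding part of the Taylor series. Define
$$\ell(\mathbf k)=\sum_i ik_i,\qquad A_{\mathbf k}=\frac{|\mathbf k|!}{\mathbf k!}\prod_i(2eB2^{-is})^{k_i},\qquad\sigma_{\mathbf k}=40^{|\mathbf k|}\,2^{\ell(\mathbf k)}A_{\mathbf k}.$$
We call $\ell(\mathbf k)$ the level. Note that $\dim V_{\mathbf k}\le2^{\ell(\mathbf k)}$ and $|\mathbf k|\le\ell(\mathbf k)/i_0$. By (2), the coefficients of $f_{\mathbf k}$ are bounded in norm by those of
$$A_{\mathbf k}\prod_i\Big(\sum_{j\in I_i}z_j\Big)^{k_i}.\tag{3}$$
In particular $\sup|f_{\mathbf k}|\le\sigma_{\mathbf k}$. The multinomial theorem and (1) give $\sum_{\mathbf k}2^{a\ell(\mathbf k)}\sigma_{\mathbf k}\le2$, so
$$\sum_{\ell(\mathbf k)>L}\sigma_{\mathbf k}\le2^{1-aL}.\tag{4}$$
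Each element of $\Lambda_L=\{\mathbf k:\ell(\mathbf k)\le L\}$ is a partition of an integer at most $L$. Therefore $\#\Lambda_L\le e^{C\sqrt L}$.

**Lemma 1.** *Let $Z$ be uniformly distributed on the cube. There are polynomials $K_{\mathbf k}$, independent of $f$, such that for every $z$*
$$\mathbb E[f_{\mathbf k}(Z)K_{\mathbf k}(Z,z)]=f_{\mathbf k}(z),\qquad\mathbb E|f_{\mathbf k}(Z)K_{\mathbf k}(Z,z)|^2\le\sigma_{\mathbf k}^2,\qquad|K_{\mathbf k}|\le4^{\ell(\mathbf k)}.$$

*Proof.* Let $P_j$ be the Legendre polynomials, orthonormal for the uniform probability measure. They satisfy $|P_j|\le\sqrt{2j+1}\le2^j$, and their leading coefficients are $c_j=\sqrt{2j+1}\binom{2j}j2^{-j}\le2^j$. With $P_\nu$ and $c_\nu$ denoting the products over coordinates, put
$$K_{\mathbf k}(Z,z)=\sum_{\nu:\,z^\nu\in V_{\mathbf k}}c_\nu P_\nu(Z)z^\nu.$$
Distinct $\nu,\nu'$ of the same degree have $\nu'_j<\nu_j$ for some $j$. Thus $\mathbb E[c_\nu P_\nu(Z)Z^{\nu'}]=1_{\nu=\nu'}$, which proves the first claim. The third follows from $|K_{\mathbf k}|\le4^{|\mathbf k|}\dim V_{\mathbf k}$ and $i_0\ge2$.

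For the second claim we use hypercontractivity: a polynomial $P$ of total degree $k$ satisfies $\|P\|_{L^4}\le4^k\|P\|_{L^2}$. To see this in one variable, let $TP_j=4^{-j}P_j$. If $g$ has mean zero and $h=Tg$, then $\|h\|_\infty\le\frac12\|g\|_{L^2}$, because $\sum_{j\ge1}(2j+1)16^{-j}<\frac14$. For a constant $c$,
$$\mathbb E(c+h)^4\le c^4+8c^2\mathbb Eh^2+3\mathbb Eh^4\le(c^2+\|g\|_{L^2}^2)^2.$$
So $T:L^2\to L^4$ is a contraction. By Minkowski's inequality its tensor powers are contractions too, as in [3], and applying them to $T^{-1}P$ gives the assertion. Consequently
$$\|K_{\mathbf k}(\cdot,z)\|_{L^4}\le8^{|\mathbf k|}(\dim V_{\mathbf k})^{1/2}.$$

All mixed moments of $Z$ are nonnegative. Hence $\|f_{\mathbf k}\|_{L^4}$ is at most the $L^4$ norm of (3). Consider a bin with $d$ variables, coordinate sum $S$ and degree $k\ge1$. Comparison with Gaussian moments and $|S|\le d$ give the first of the bounds
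$$\|S^k\|_{L^4}\le\big(4d\min\{k,d\}\big)^{k/2},\qquad\binom{d+k-1}k\le\Big(\frac{2ed}{\min\{k,d\}}\Big)^k.$$
The second holds since the binomial coefficient is at most $(2d)^k/k!$ for $k\le d$ and at most $4^k$ for $k>d$. Multiplying over the bins and using $8e<25$, we get
$$\|f_{\mathbf k}\|_{L^4}(\dim V_{\mathbf k})^{1/2}\le5^{|\mathbf k|}2^{\ell(\mathbf k)}A_{\mathbf k}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Evaluation of the Components.** A finite-dimensional polynomial space $V$ on a cube admits interpolation at $\dim V$ points with operator norm at most $\dim V$ in the maximum norm. Indeed, at *Fekete points*, which maximize the modulus of the Vandermonde determinant, every Lagrange basis function is bounded by one.

**Lemma 2.** *For any $z$ and $L\ge i_0$, one can compute from $\#\Lambda_L$ values of $f$ approximations $\hat f_{\mathbf k}(z)$, $\mathbf k\in\Lambda_L$, with $|\hat f_{\mathbf k}(z)-f_{\mathbf k}(z)|\le C2^{-aL/2}$.*

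*Proof.* Multiply the coordinates in bin $I_i$ by $t_i\in[-1,1]$ for $i\le L$, and by $t_i=0$ for $i>L$. The value of $f$ at the resulting point is $\sum_{\mathbf k}f_{\mathbf k}(z)t^{\mathbf k}$. Interpolate this function of $t$ at Fekete points of $\operatorname{span}\{t^{\mathbf k}:\mathbf k\in\Lambda_L\}$, and let $\hat f_{\mathbf k}(z)$ be the coefficients of the interpolant. By (4), the errors are the coefficients of a polynomial $P$ of degree $k\le L/i_0$ with $\|P\|_\infty\le\#\Lambda_L\,2^{1-aL}$.

For $t',t''$ in the cube, $Q(\xi,\zeta)=P((\xi t'+\zeta t'')/2)$ is bounded by $\|P\|_\infty$ on $[-1,1]^2$. Bernstein's growth inequality in each variable gives
$$|P(t'+\mathrm it'')|=|Q(2,2\mathrm i)|\le(2+\sqrt3)^k(2+\sqrt5)^k\|P\|_\infty\le16^k\|P\|_\infty.$$
By Cauchy's estimate the coefficients of $P$ obey the same bound. Finally, $16^k\le2^{aL/4}$ and $\#\Lambda_L\le C2^{aL/4}$. ∎

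**Formulation of the Surrogate.** Let $n=2^L$ and $L_1=\lceil(a+\frac12)L/a\rceil$. Compute all values $\hat f_{\mathbf k}$ by Lemma 2 with a level $L_2\ge L_1$, $L_2=O(L)$, so large that their error $\epsilon_0$ satisfies
$$\#\Lambda_{L_1}\,4^{L_1}\epsilon_0\le Cn^{-a-1/2}.\tag{5}$$
We approximate $f(x,\cdot)$ by the sum of the following terms.

- For $\ell(\mathbf k)\le L$, the interpolant of $\hat f_{\mathbf k}$ at Fekete points of $V_{\mathbf k}$.
- For $L<\ell(\mathbf k)\le L_1$, the function
$$z\mapsto\frac1n\sum_{j=1}^n\Pi_{\mathbf k}\big(\hat f_{\mathbf k}(Z^{(j)})K_{\mathbf k}(Z^{(j)},z)\big).\tag{6}$$

The $Z^{(j)}$ are independent and uniform, and $\Pi_{\mathbf k}$ is the projection onto the centered ball of radius $\sigma_{\mathbf k}\sqrt n$. This truncation is borrowed from robust mean estimation; see [4].

*Proof of Theorem 3.* The projections are 1-Lipschitz. By (5), replacing $\hat f_{\mathbf k}$ by $f_{\mathbf k}$ throughout changes the sum by at most $Cn^{-a-1/2}$. After this replacement the interpolated terms are exact. The omitted terms contribute at most $2n^{-a-1/2}$ by (4).

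Fix $z$. By Lemma 1, the bias of (6) is at most $\sigma_{\mathbf k}^2/(\sigma_{\mathbf k}\sqrt n)=\sigma_{\mathbf k}/\sqrt n$. For its fluctuation we use Bernstein's inequality in Hilbert space [14]: independent centered vectors with $|\xi_j|\le A$ and $\sum\mathbb E|\xi_j|^2\le v^2$ satisfy
$$\mathbb P\Big(\Big|\sum\xi_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v^2+2At/3}\Big).$$
It applies with $v=\sigma_{\mathbf k}/\sqrt n$ and $A=2v$. Hence the error of (6) has $\psi$-norm at most $C\sigma_{\mathbf k}/\sqrt n$. Summing with (4) bounds the total error at $(x,z)$ by $Cn^{-a-1/2}$.

It remains to treat $x$. For finitely supported $z$, the function $f(\cdot,z)$ is holomorphic and bounded by one on a fixed $J$-dimensional polyellipse. Tensor Chebyshev interpolation in $x$ of degree $O(L)$ therefore has error $O(n^{-a-1/2})$, and by continuity this holds for all $z$. The number of nodes and the Lebesgue constant are $O(L^J)$. Apply the construction above at each node and interpolate.

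This uses at most $CL^J\,n\,\#\Lambda_{L_1}\#\Lambda_{L_2}=n^{1+o(1)}$ function values, and the error has $\psi$-norm at most $n^{-a-1/2+o(1)}$ at every point. Choose $a>r-\frac12$ and the largest $L$ permitted by $N$. Omitting the terms (6) gives a deterministic method with error at most $n^{-a+o(1)}$. ∎

## 4 Approximation of the Full-Data Posterior Expectation

Let $\pi$ be the law of $\delta$ in the regime under consideration, and let $\bar\pi$ be its law in regime (a). We compare them by the prior mass argument of [8].

**Lemma 3.** *There is $C\ge1$ such that, for all $\lambda\ge1$ and $\kappa=C(M^{2\vartheta-1}+\lambda)$,*
$$\pi\{d\pi/d\bar\pi>e^\kappa\}\le e^{-\lambda}.$$

*Proof.* In (a) the two laws agree. In the other regimes we first find a set $E\subset U$ and a number $\varrho^2=C(M^{2\vartheta-1}+\lambda)\ge2\lambda$ with
$$\mu_0(E)\ge e^{-\varrho^2},\qquad|\mathcal G-\mathbf m|\le\varrho\ \text{ on }E.$$
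In (c), take $E=U$. In (b), note that $2\vartheta-1=1/(2s-1)$, and put
$$n=\lceil M^{1/(2s-1)}\rceil,\qquad E=\{y:|y_j-y_j^\dagger|\le(j/n)^s\text{ for }j\le n\}.$$
Then $\mu_0(E)\ge(2e^s)^{-n}$. Cauchy's estimate with $\rho_j=1+1/(2b_j)$ gives $|\partial_jg_i|\le2\rho_j/(\rho_j-1)^2\le Cb_j$. Thus $|\mathcal G-\mathbf m|^2\le CMn^{2-2s}\le Cn$ on $E$, as required.

Now
$$\frac{d\bar\pi}{d\pi}(\mathbf m+\eta)=\int\exp\big(\langle\eta,\mathcal G-\mathbf m\rangle-\tfrac12|\mathcal G-\mathbf m|^2\big)\,d\mu_0.$$
By Jensen's inequality on $E$, the logarithm of this integral is at least $-\frac32\varrho^2+\langle\eta,v\rangle$ for a fixed vector with $|v|\le\varrho$. It is below $-\frac52\varrho^2$ with probability at most $e^{-\varrho^2/2}$. ∎

**Stability under Random Surrogates.** Let $\tilde{\mathcal G}$ be a random continuous function independent of $\delta$, with posterior $\tilde\mu$. Put
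$$R=\tilde{\mathcal G}-\mathcal G,\qquad\Delta=\langle\delta-\mathcal G,R\rangle-\tfrac12|R|^2,$$
so that $\tilde\mu\propto e^\Delta\mu^\delta$.

**Proposition 1.** *Let $\lambda,\kappa$ be as in Lemma 3. Suppose that $\sup_y\|R(y)\|_\psi\le\beta$ and $\tau:=10\lambda\beta\sqrt\kappa\le1$. Let $\bar\Delta$ be $\Delta$ truncated to $[-\tau,\tau]$, and let $\mu^*$ be the probability measure proportional to $e^{-\bar\Delta}\tilde\mu$. Then*
$$\mathbb E\,d_{\rm TV}(\mu^*,\mu^\delta)\le11e^{-\lambda},\qquad\mathbb E\,d_{\rm TV}(\tilde\mu,\mu^\delta)\le2\tau+11e^{-\lambda}.$$

*Proof.* We have $\mu^*\propto e^{\Delta-\bar\Delta}\mu^\delta$. Normalization at most doubles the $L^1$ distance to a probability density, so
$$d_{\rm TV}(\mu^*,\mu^\delta)\le\int|e^{\Delta-\bar\Delta}-1|\,d\mu^\delta\le\int_{\{|\Delta|>\tau\}}(1+e^\Delta)\,d\mu^\delta.\tag{7}$$
Let $\xi$ be the component of $\delta-\mathcal G(y)$ in the direction of $R(y)$, or in a fixed direction if $R(y)=0$. Then $\Delta=\xi|R|-|R|^2/2$. Put $t=4\sqrt\kappa$, so that $t\beta\le\frac12$. If $|\xi|\le t$ and $|R|\le2\lambda\beta$, then $|\Delta|\le\tau$. Two regions remain.

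On $\{|\xi|\le t,\ |R|>2\lambda\beta\}$ we have
$$1+e^\Delta\le2e^{|R|/(2\beta)}\le2e^{-\lambda}e^{|R|/\beta}.$$
Since $R$ is independent of $\mu^\delta$, this region contributes at most $4e^{-\lambda}$ in expectation.

For $\{|\xi|>t\}$, restrict to data with $d\pi/d\bar\pi\le e^\kappa$. There the joint law $\pi(d\delta)\mu^\delta(dy)$ is bounded by $e^\kappa\bar\pi(d\delta)\mu^\delta(dy)$. Under $\bar\pi(d\delta)\mu^\delta(dy)$, the residual $\delta-\mathcal G(y)$ is standard normal and independent of $y$. Given $y$ and $R$, we therefore have $\xi\sim\mathcal N(0,1)$ and
$$\mathbb E_\xi\big[(1+e^\Delta)1_{|\xi|>t}\big]=\mathbb P(|\xi|>t)+\mathbb P\big(\big|\xi+|R|\big|>t\big)\le4e^{-t^2/8}+1_{|R|>t/2}.$$
Moreover, $\mathbb P(|R(y)|>t/2)\le2e^{-t/(2\beta)}\le2e^{-t^2}$. This region thus contributes at most $6e^{\kappa-t^2/8}\le6e^{-\lambda}$.

The excluded data have probability at most $e^{-\lambda}$, and for them we use $d_{\rm TV}\le1$ in place of (7). This proves the first bound. The second follows from $e^{-2\tau}\le d\mu^*/d\tilde\mu\le e^{2\tau}$. ∎

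**Formulation of the Algorithm.** Apply $S_N$ to $f=(\mathcal G/\sqrt M,\phi)/\sqrt2$ and undo the scaling. This gives $\tilde{\mathcal G}$ and $\tilde\phi$, and we truncate $\tilde\phi$ to $[-1,1]$. Put $\tilde Q=\tilde\mu(\tilde\phi)$. Then draw $Y_1,\dots,Y_N$ independently from $\tilde\mu$ and solve the forward problem at these points. With
$$w=e^{-\bar\Delta},\qquad V=(w-1)(\phi-\tilde Q)+\phi-\tilde\phi,$$
return
$$Q=\tilde Q+\frac{\sum_jV(Y_j)}{\sum_jw(Y_j)}.$$
This is self-normalized importance sampling with a control variate. It uses $2N$ solves in total.

**Error Bounds.** *Proof of Theorem 1(i).* Use Theorem 3 with $r<r'<s-\frac12$. Both surrogate errors have pointwise $\psi$-norm at most $\beta=C\sqrt M N^{-r'}$. With $\lambda=2s\log N$,
$$\tau\le C(\log N)^{3/2}M^\vartheta N^{-r'}\le M^\vartheta N^{-r}\le1$$
once $N$ exceeds a constant. For smaller $N$ the theorem is trivial.

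We have $\tilde\mu(V)=\tilde\mu(w)\,c$ with $c=\mu^*(\phi)-\tilde Q$. Hence
$$Q-\mu^*(\phi)=\frac{\sum_j(V-cw)(Y_j)}{\sum_jw(Y_j)}.$$
Given the data and the surrogate, the terms of the numerator are independent and centered. Since $e^{-1}\le w\le e$, the conditional mean square is at most $C\tilde\mu(V^2)/N$. Furthermore,
$$\tilde\mu(V^2)\le C\big(\tau^2+\mu^*(|\phi-\tilde\phi|^2)\big)\le C\big(\tau^2+\mu^\delta(|\phi-\tilde\phi|^2)+d_{\rm TV}(\mu^*,\mu^\delta)\big).$$
By independence, $\mathbb E\mu^\delta(|\phi-\tilde\phi|^2)\le C\beta^2\le C\tau^2$. Proposition 1 now gives
$$\mathbb E|Q-\mu^\delta(\phi)|^2\le C(\tau^2/N+N^{-2s})\le CM^{2\vartheta}N^{-2r-1}.$$
The same argument applies with $\lfloor N/2\rfloor$ solves in each stage. ∎

*Proof of the upper bounds in Theorem 2.* Suppose that a data-independent surrogate of $f$ has pointwise $\psi$-error $O(M^{-\vartheta-\epsilon})$ for some $\epsilon>0$. Proposition 1 with $\lambda=\log M$ then shows that the error of $\tilde Q$ tends to zero, with no further solves. For (i), use the deterministic part of Theorem 3 and let $r\uparrow s-1$.

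For (ii), let $f_\ell$ be the version of $f$ given by solver $\ell$, with $f_{-1}=0$. Then $\|f_\ell-f_{\ell-1}\|_{\mathcal H}\le3\cdot2^{-\ell}$. For $0\le\ell\le L$, apply Theorem 3 to the rescaled difference with $N_\ell=\lceil2^{(L-\ell)/r}\rceil$, and sum the results. The error is at most $C(L+1)2^{-L}$, and the cost is at most $C(L+1)2^{L\max\{\gamma,1/r\}}$. Take $2^L$ of order $M^{\vartheta+2\epsilon}$, and let $\epsilon\downarrow0$ and $r\uparrow s-\frac12$. ∎

## 5 Lower Bounds

Analyticity rules out bump functions with small support. We use the spiked tensor model of [13] instead. Rank-one polynomials also serve as hard instances in bandit optimization [10], and our relative entropy computation for adaptive linear queries is of the kind used in [2].

Throughout, $\phi(y)=c_By_1$. Its norm is at most one, because $|z|\le\rho$ on $\mathcal E_\rho$. We may assume that algorithms return values in $[-1,1]$ and respect their budget on every input. Put
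$$\theta=M^\vartheta,\qquad n=\lceil M^{1/(2s-1)}\rceil,\qquad d=\lfloor\theta^{1/(kr_*+4)}\rfloor,\qquad D=d^k.\tag{8}$$
Here $r_*=s-\frac12$ for Theorem 1 and $r_*=s-1$ for Theorem 2(i). The integer $k\ge2$ is fixed and so large that $d^2=o(n)$. All limits are for $M\to\infty$, and constants may now depend on $k$.

**The Polynomial Family.** Divide $y_2,\dots,y_{kd+1}$ into blocks $x^1,\dots,x^k$ of length $d$, and define
$$X(y)=D^{-1/2}\Big(\frac{1+y_1}2,\frac{1-y_1}2\Big)\otimes x^1\otimes\dots\otimes x^k\in\mathbb R^{2D}.$$
Then $|X(y)|\le1$, with equality at the vertices $(\omega,\chi)\in\{\pm1\}\times\{\pm1\}^{kd}$, and
$$\langle X(\omega,\chi),X(y)\rangle=\frac{1+\omega y_1}2\prod_{i=1}^k\frac{\langle\chi^i,x^i\rangle}d.\tag{9}$$
If the coordinates of the blocks are given independent uniform signs, the $D$ monomials are orthogonal. Hence, for fixed $v\in\mathbb R^{2D}$,
$$\mathbb E\langle v,X(y)\rangle^2\le|v|^2/D.\tag{10}$$
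On an admissible polyellipse, the moduli in each block sum to at most $d+1/b_{kd+1}\le Cd^s$. Therefore
$$\|\langle T,X(\cdot)\rangle\|_{\mathcal H}\le C\|T\|_\infty D^{s-1/2}\qquad(T\in\mathbb R^{2D}).\tag{11}$$

**Amplification by the Data.** In regimes (b) and (c) we take $g_1=\dots=g_M=g_0+h$, where $h$ depends only on $y_1,\dots,y_n$. Let $y^\dagger=(\frac12,\frac12,\dots)$. In (b), put
$$g_0(y)=\frac{n^{-s}}{2(1+2^s/B)}\sum_{n<j\le2n}y_j,\qquad m_0=g_0(y^\dagger).$$
In (c), put $g_0=0$ and $m_0=\frac12$. In both regimes the data are $\delta_i=m_0+h(y^\dagger)+\eta_i$. Since $\sum_{n<j\le2n}\rho_j\le n+(2n)^s/B$, we have $\|g_0\|_{\mathcal H}\le\frac12$. The problem and the data are thus admissible if $\|h\|_{\mathcal H}\le\frac12$. In both regimes,
$$Mm_0\ge c\theta,\qquad Mm_0^2\ge cn.$$

Let $\bar\delta$ be the sample mean. The posterior density of $(y_1,\dots,y_n)$ is proportional to $\Psi(\bar\delta-h(y))$, where
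$$\Psi(t)=\int e^{-M(t-g_0)^2/2}\,d\mu_0.$$
The function $\Psi$ is log-concave, being a convolution of a Gaussian with a log-concave law. Since $n^{1-2s}\le1/M$, the inequalities of Jensen and Hoeffding give
$$\Psi(0)\ge e^{-1/2},\qquad\Psi(t)\le\mu_0(g_0>t/2)+e^{-Mt^2/8}\le2e^{-Mt^2/8}\quad(t\ge0).$$
Comparison with the secant of $\log\Psi$ over $[0,m_0/2]$ yields, for large $M$,
$$-(\log\Psi)'(t)\ge Mm_0/32\ge c\theta\qquad(t\ge m_0/2).\tag{12}$$
If $\sup|h|=o(m_0)$, then $\bar\delta\ge\frac34m_0$ with probability $1-o(1)$, and (12) applies on the whole range of $\bar\delta-h$. Variations of $h$ are then amplified in the log-density by a factor of at least $c\theta$.

**Lemma 4.** *Let $H=d^2/\theta$ and $h=H\langle T,X(\cdot)\rangle$. Suppose that for some vertex $(\omega,\chi)$*
$$\sup_y|\langle T-X(\omega,\chi),X(y)\rangle|\le\tfrac1{16}.\tag{13}$$
*Then $\omega\,\mu^\delta(\phi)\ge c_B/3$ with probability $1-o(1)$, uniformly in $T$.*

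*Proof.* We have $\sup|h|\le2H=o(m_0)$, because $\theta m_0\ge cn$ and $d^2=o(n)$. By (9) and (13), $h\le\frac{13}{16}H$ on $\{\omega y_1\le\frac12\}$.

Now suppose that the first $kd+1$ coordinates of $y$ are each within $1/(16(k+1))$ of those of $(\omega,\chi)$. Then (9) is at least $\frac{15}{16}$, so $h\ge\frac{14}{16}H$. This set has prior mass at least $e^{-Cd}$. By (12), with probability $1-o(1)$,
$$\mu^\delta\{\omega y_1\le\tfrac12\}\le e^{Cd-c\theta H/16}=e^{Cd-cd^2/16}\to0.\qquad∎$$

**Randomized Algorithms.** Suppose that $N\le M^{\alpha'}$ with $\alpha'<\alpha$, and that solves return derivatives up to order $m$. A solve reveals at most $(kd+2)^m$ linear functionals of $T$. Put $N'=(N+1)(kd+2)^m$. Since $\alpha=\vartheta/r_*$, (8) allows us to fix $k$ so large that
$$d^4N'/D\to0.\tag{14}$$
We grant the algorithm $N'$ arbitrary, adaptively chosen linear functionals. By Gram–Schmidt and padding, they are given by orthonormal vectors $v_1,\dots,v_{N'}$, each determined by the information preceding it.

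*Proof of Theorem 1(ii) in regimes (b) and (c).* Draw $(\omega,\chi)$ uniformly and, independently, $W\sim\mathcal N(0,I_{2D})$. Put
$$T=X(\omega,\chi)+W/d.$$
The supremum in (13) is attained at a vertex, so (13) fails with probability at most $2^{kd+2}e^{-d^2/512}\to0$. Also $\|T\|_\infty\le2$ with probability $1-o(1)$. In that case (8) and (11) give $\|h\|_{\mathcal H}\le Cd^{-2}$, and the problem is admissible.

The data depend on $T$ only through $h(y^\dagger)$, which we count among the $N'$ functionals. The noise $\eta$ may then be regarded as internal randomness. Let $\mathbb P_{\omega,\chi}$ be the law of the algorithm's information, and let $\mathbb P_0$ be its law when $T=W/d$. Given the past, the $j$-th answer is normal with variance $d^{-2}$, and with mean $\langle v_j,X(\omega,\chi)\rangle$ or zero, respectively. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\omega,\chi})=\frac{d^2}2\,\mathbb E_0\sum_j\langle v_j,X(\omega,\chi)\rangle^2.$$
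By (10), the average of this quantity over $\chi$ is at most $d^2N'/(2D)\to0$.

Under $\mathbb P_0$ the output $Q$ is independent of $\omega$. Pinsker's inequality therefore shows that $\omega Q\le0$ with probability at least $\frac12-o(1)$ in the actual experiment. By Lemma 4, the problem is admissible and the error is at least $c_B/3$ with probability at least $\frac12-o(1)$. Some admissible problem thus has root mean square error at least $c_B/(3\sqrt2)-o(1)\ge c_B/5$. ∎

*Proof of Theorem 1(ii) in regime (a).* Let $K=d^2$ and $H=\lfloor M/K\rfloor^{-1/2}\le2d/\theta$. Let $W$ be a standard Gaussian $K\times2D$ matrix with rows $W_i$. Use each sensor $H\langle W_i,X(\cdot)\rangle$ exactly $\lfloor M/K\rfloor$ times, and set the remaining $g_i$ to zero. With probability $1-o(1)$ all entries of $W$ are bounded by $d$, and the problem is then admissible by (11). Apart from independent noise, the data are equivalent to
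$$\zeta=WX^\dagger+\xi,\qquad X^\dagger=X(y^\dagger),\quad\xi\sim\mathcal N(0,I_K).$$

We first show that the posterior recovers $y_1^\dagger$. For a unit vector $v$ and given $y^\dagger$, the variables $\langle W_i,v\rangle\zeta_i$ are independent, with mean $\langle v,X^\dagger\rangle$ and bounded $\psi$-norm. Their average deviates from the mean by more than $\epsilon\in(0,1)$ with probability at most $2e^{-c\epsilon^2d^2}$. A union bound over the vertices, (9) and the law of large numbers give
$$\max_\chi\frac1K\langle WX(1,\chi),\zeta\rangle-2^{-k}\frac{1+y_1^\dagger}2\to0\quad\text{in probability}.$$
So $y_1^\dagger$ has a bounded consistent estimator based on $(W,\zeta)$. Conditional expectation minimizes the mean square error, and $\mu^\delta(\phi)=c_B\mathbb E[y_1^\dagger\mid W,\zeta]$. Hence
$$\mathbb E|\mu^\delta(\phi)-c_By_1^\dagger|^2\to0.\tag{15}$$

Next we show that the algorithm cannot recover $y_1^\dagger$. It sees $\zeta$ and the vectors $z_j=Wv_j$, $j\le N'$. Define a null experiment $\mathbb P_0$ by generating $\zeta$ from an independent copy of $W$. Put
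$$\sigma^2=1+|X^\dagger|^2,\qquad\varrho^2=\sum_j\langle v_j,X^\dagger\rangle^2,\qquad S=\sum_j\langle v_j,X^\dagger\rangle z_j.$$
Given $y^\dagger$ and the internal randomness, the likelihood ratio of the actual experiment to the null is
$$\mathcal L=\varphi_{\sigma^2-\varrho^2}(\zeta-S)\big/\varphi_{\sigma^2}(\zeta),$$
where $\varphi_t$ is the density of $\mathcal N(0,tI_K)$. For fixed $v_j$ this is Gaussian conditioning. It also holds for adaptive $v_j$, because the successive conditional densities are those of the fixed design at the realized directions.

Under $\mathbb P_0$, the algorithm's information depends on $y^\dagger$ only through $|X^\dagger|$, and hence only through the moduli of its coordinates. Averaging over their signs with (10) gives $\mathbb E_0\varrho^2\le N'/D$. Given $y^\dagger$, the terms of $S$ are martingale differences, so $\mathbb E_0|S|^2\le KN'/D$. Also $\mathbb E_0|\zeta|^2\le2K$. Since $\sigma^2-\varrho^2\ge1$, (14) implies
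$$|\log\mathcal L|\le C\big((K+|\zeta|^2)\varrho^2+|\zeta||S|+|S|^2\big)\to0\quad\text{in }\mathbb P_0\text{-probability}.$$
The joint laws of $y^\dagger$ and the algorithm's information thus have total variation distance $\mathbb E_0(1-\mathcal L)_+\to0$.

Under $\mathbb P_0$, the sign of $y_1^\dagger$ is independent of $(Q,|y_1^\dagger|)$. Therefore $\mathbb E_0|Q-c_By_1^\dagger|\ge c_B\mathbb E|y_1^\dagger|=c_B/2$. Together with (15), this shows that the mean absolute error averaged over $W$ is at least $c_B/2-o(1)$. Inadmissible matrices contribute $o(1)$, and the claim follows. ∎

**Deterministic Points.** *Proof of the lower bound in Theorem 2(i).* Now $r_*=s-1$, and for $\alpha'<\vartheta/(s-1)$ we can fix $k$ so that $N/D\to0$. Run the algorithm with $h=0$. Let $\Pi$ be the orthogonal projection onto the span of $X(y^\dagger)$ and of the vectors $X(y)$ at the queried points.

Fix $\omega$, draw $\chi$ uniformly and put $v=X(\omega,\chi)$. By (10), $\mathbb E|\Pi v|^2\le(N+1)/D\to0$. Each coordinate of $\Pi v$ is a polynomial of degree $k$ in $\chi$ with $L^2$ norm at most $D^{-1/2}$. By Bonami's inequality [3], its $L^k$ norm is at most $(k-1)^{k/2}D^{-1/2}$. Hence $\mathbb E\|\Pi v\|_\infty^k\le CD^{1-k/2}$. By Markov's inequality, some $\chi$ satisfies
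$$|\Pi v|\le\tfrac1{16},\qquad\|v-\Pi v\|_\infty\le CdD^{-1/2}.$$
Then $T=v-\Pi v$ satisfies (13), and (8) and (11) give $\|h\|_{\mathcal H}\le C/d$. Moreover, $h$ vanishes at $y^\dagger$ and at all queried points. The two problems obtained for $\omega=\pm1$ thus give outputs with the same law. By Lemma 4, for one of them the error is at least $c_B/3$ with probability at least $\frac12-o(1)$. ∎

**Inexact Solves.** *Proof of the lower bound in Theorem 2(ii).* Taking all solvers exact shows that the exponent is at least $\alpha$. For the other term, let $h=\omega Hy_1$ with $H=\theta^{-1}\log M$ and $\omega=\pm1$. By (12), $\omega\mu^\delta(\phi)\to c_B$ in probability.

Let solver $\ell$ omit $h$ if $2^{-\ell}\ge H/c_B$, and let it be exact otherwise. With a budget below $(c_B/H)^\gamma$, no solve depends on $\omega$. The two laws of the data differ by at most $\sqrt MH$ in total variation, which tends to zero because $\vartheta>\frac12$. As before, the error for one of the two signs is eventually at least $c_B/5$. ∎

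## 6 Conclusion

For analytic black-box forward maps, a uniform prior and a fixed true parameter, the posterior given $M$ measurements costs $M^{2p/(2-p)^2+o(1)}$ forward solves in the worst case. The exponent is attained by binning the parameters and randomizing the sampling points. Derivatives of fixed order do not lower it, and deterministic data-independent points raise it.

The results have three limitations. Integration and sampling under the surrogate posterior are not charged, and we do not claim that they take polynomial time. The hard problems depend on $M$, so a particular operator equation may be cheaper than the class. Finally, the threshold exponents are sharp, but we have not shown that the rate in Theorem 1(i) is optimal beyond the threshold.
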